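# VARIANCE-PENALIZED MARKOV DECISION PROCESSES BY A DIMENSION COUNT

Claude

*Autonomous unpublished manuscript*

Filar, Kallenberg and Lee studied finite Markov decision processes in which a nonnegative multiple of the long-run variance is subtracted from the average reward. They showed that, over the policies whose expected state-action frequencies converge, this problem is equivalent to a quadratic program and has a deterministic optimal policy. We give a short proof for arbitrary chain structure and arbitrary initial distribution. Its central step is the rank-nullity theorem, and it uses no prior result on Markov decision processes or on the limiting behavior of Markov chains.

*Key words.* Markov decision processes, variance penalty, multichain models, extreme points.

## 1. Variance penalties and extreme points—Introduction.

A decision-maker who dislikes fluctuating rewards may rank policies by their long-run mean minus $\lambda$ times their long-run variance. This criterion is a convex function of the state-action frequencies, so its maximum should be sought at an extreme point. The difficulty is to describe the frequencies that policies can produce, and to realize the extreme ones without randomization. Filar, Kallenberg and Lee [4] take both facts from Derman [2] and from Hordijk and Kallenberg [5], [6], and deduce their main result, Theorem 2.2 and Corollary 2.1 of [4]. Huang and Kallenberg [7] later treated it, with related problems, by parametric linear programming.

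The shortest earlier argument known to us uses the "pseudo mean" of Xia [11], and is given for unichain models by Xia and Ma [12]. Since a variance is the least mean squared deviation from a constant $c$, the problem splits into ordinary average reward problems with rewards $r-\lambda(r-c)^2$. One then quotes the existence of deterministic average optimal policies (see Blackwell [1]). The reduction is brief, but the quoted theorem is essentially the case $\lambda=0$ of the result to be proved. To reach the quadratic program of [4] in the multichain case, one also needs the linear programming theorem of [5]. The usual proofs of these two theorems rest on optimality equations, together with a vanishing discount argument or with the stationary and deviation matrices of a Markov chain.

In §2 we prove the full result of [4] without any of these tools, and without duality or a classification of states. Besides elementary linear algebra and compactness, the proof uses only the fact that a finitely generated convex cone in a Euclidean space is closed [9, Theorem 19.1]. In §3 we add the discounted counterpart, Theorem 4.2 and Corollary 4.1 of [4], for which a classical argument suffices. The stagewise variance of [4, §5] is a different criterion and is not treated here.

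The idea of obtaining one action per state by counting constraints goes back to Wagner's note [10] on the linear program of Manne [8]. It does not apply directly to the multichain program, which has two equations per state and whose vertices may use two actions in one state (see Remark 2.1). Our contribution is a way to make the count work there, namely Steps 1 and 2 in the proof of Lemma 2.2, which we have not seen elsewhere. The statements of both lemmas are known [2], [6], the proof of Lemma 2.1 is the standard one, and the final passage through convexity is that of [4].

## 2. The variance-penalized average reward MDP.

Let $E$ be a finite set of states, $A(i)$ a finite nonempty set of actions in state $i$, and $\mathcal A=\{(i,a): i\in E,\ a\in A(i)\}$. The pair $(i,a)$ earns the reward $r_{ia}$ and leads to state $j$ with probability $p_{iaj}$. The initial distribution $\beta$ is arbitrary and may have zero entries. Policies may randomize and may depend on the whole history. A *deterministic* policy $f$ takes the same action $f(i)$ at every visit to $i$.

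Define linear maps $B,P,G:\mathbb R^{\mathcal A}\to\mathbb R^E$ by

$$(Bz)_j=\sum_a z_{ja},\qquad (Pz)_j=\sum_{i,a}p_{iaj}z_{ia},\qquad G=B-P.$$

If $q_t$ is the distribution of the state-action pair at time $t$ under a policy $\pi$, then

$$Bq_1=\beta,\qquad Bq_{t+1}=Pq_t\quad(t\ge1). \tag{2.1}$$

Put $x^n(\pi)=(q_1+\dots+q_n)/n$. As in [4], $C_1$ is the class of policies for which $x^n(\pi)$ converges, and $x(\pi)$ denotes the limit.

Let $X$ be the set of vectors $x\ge0$ for which some $y\ge0$ satisfies

$$Gx=0,\qquad Bx+Gy=\beta. \tag{2.2}$$

These are the constraints of the multichain linear program [5]. The entries of $Gy$ sum to zero, so every $x\in X$ is a probability vector.

**LEMMA 2.1.** *The set $X$ is nonempty, compact and convex. For every policy $\pi$, it contains all limit points of $x^n(\pi)$.*

PROOF. The convex cone $K=\{Gy:y\ge0\}$ is finitely generated, hence closed. So the bounded set $X=\{x\ge0: Gx=0,\ \beta-Bx\in K\}$ is compact and convex. By (2.1),

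$$G(q_1+\dots+q_t)=\beta-Bq_{t+1}\qquad(t\ge0).$$

Taking $t=n$ and dividing by $n$ gives $Gx^n(\pi)\to0$. Averaging over $t=0,\dots,n-1$ gives $\beta-Bx^n(\pi)\in K$. Thus every limit point of $x^n(\pi)$ lies in $X$, and a limit point exists because the sequence is bounded. ■

Below, $\operatorname{supp}z$ is the set of nonzero coordinates of $z$, and $\mathbb R^U$ is the subspace of vectors that vanish outside $U$.

**LEMMA 2.2.** *Every extreme point $x$ of $X$ equals $x(f)$ for some deterministic policy $f\in C_1$.*

PROOF. Call $y\ge0$ a *companion* of $x$ if (2.2) holds and $\operatorname{supp}y\supseteq\operatorname{supp}x$. Companions exist, because $Gx=0$ allows us to replace $y$ by $y+x$. Fix a companion $y$ whose support $U$ is as small as possible, and let $S$ be the set of states occurring in $U$.

For $j\notin S$, the second equation of (2.2) reads $-(Py)_j=\beta_j$, so both sides vanish. As $y$ is positive on $U$, this gives $p_{iaj}=0$ for all $(i,a)\in U$. Hence $B$ and $G$ map $\mathbb R^U$ into $\mathbb R^S$. Let

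$$W=\{d\in\mathbb R^U: Gd=0\}.$$

*Step 1. Every $d\in W$ vanishes outside $\operatorname{supp}x$.* If not, then after a change of sign $d_u>0$ for some $u\in U\setminus\operatorname{supp}x$. Let $\theta$ be the least ratio $y_u/d_u$ over all such $u$. On $U\setminus\operatorname{supp}x$ the vector $y-\theta d$ is nonnegative and has a zero entry. For large $M$, therefore, $y-\theta d+Mx$ is a companion with smaller support, a contradiction.

*Step 2. The set $U$ contains exactly one action for each state of $S$.* Suppose that $Bd+Gz=0$ with $d\in W$ and $z\in\mathbb R^U$. The two pairs $(x,y)\pm\varepsilon(d,z)$ satisfy (2.2). They are nonnegative for small $\varepsilon>0$, by Step 1 and because $y$ is positive on $U$. So $x\pm\varepsilon d\in X$, and $d=0$ since $x$ is extreme.

Thus $B$ is one-to-one on $W$, and the subspaces $B(W)$ and $G(\mathbb R^U)$ of $\mathbb R^S$ meet only in $0$. By the rank-nullity theorem,

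$$|U|=\dim W+\dim G(\mathbb R^U)=\dim B(W)+\dim G(\mathbb R^U)\le|S|.$$

Every state of $S$ occurs in $U$, so each occurs exactly once.

*Step 3. These actions produce $x$.* Let $f$ take the actions of $U$ on $S$, and arbitrary actions elsewhere. Put $Q_{ji}=p_{i\,f(i)\,j}$, so that $Pz=QBz$ for $z\in\mathbb R^U$. With $\xi=Bx$ and $\eta=By$, equations (2.2) become

$$Q\xi=\xi,\qquad \beta=\xi+\eta-Q\eta.$$

The state distribution at time $t$ under $f$ is then $Q^{t-1}\beta=\xi+Q^{t-1}\eta-Q^t\eta$. Since $\|Q^n\eta\|_1=\|\eta\|_1$, averaging gives

$$Bx^n(f)=\xi+\frac{\eta-Q^n\eta}{n}\longrightarrow Bx.$$

Both $x^n(f)$ and $x$ vanish outside the pairs $(i,f(i))$, so $x^n(f)\to x$. ■

For $\pi\in C_1$ the average reward and the long-run variance are

$$\Phi(\beta,\pi)=\sum_{i,a}r_{ia}x_{ia}(\pi),\qquad V(\pi)=\sum_{i,a}\big[r_{ia}-\Phi(\beta,\pi)\big]^2x_{ia}(\pi).$$

Given $\lambda\ge0$, the variance-penalized problem is

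$$\max_{\pi\in C_1}\ \big[\Phi(\beta,\pi)-\lambda V(\pi)\big], \tag{2.3}$$

and the associated quadratic program is

$$\max_{x\in X}\ J(x),\qquad J(x)=\sum_{i,a}\big(r_{ia}-\lambda r_{ia}^2\big)x_{ia}+\lambda\Big(\sum_{i,a}r_{ia}x_{ia}\Big)^2. \tag{2.4}$$

**THEOREM 2.1** (Filar, Kallenberg and Lee [4]). *Let $\lambda\ge0$. The maxima in (2.3) and (2.4) are attained and are equal. Moreover:*

(i) *If $\pi^*\in C_1$ is optimal for (2.3), then $x(\pi^*)$ is optimal for (2.4).*

(ii) *If $x^*$ is optimal for (2.4) and $\pi^*\in C_1$ satisfies $x(\pi^*)=x^*$, then $\pi^*$ is optimal for (2.3).*

(iii) *If $\lambda>0$ and $\pi^*$ is optimal for (2.3), then $\pi^*$ is Pareto optimal in $C_1$ for the objectives $\Phi(\beta,\cdot)$ and $-V(\cdot)$.*

PROOF. The function $J$ is continuous and convex. Among its maximizers on the compact set $X$, take $x^0$ of greatest Euclidean norm. If $x^0\pm d\in X$, then both points are maximizers by convexity, and one of them has greater norm than $x^0$ unless $d=0$. So $x^0$ is extreme, and by Lemma 2.2 it equals $x(f)$ for a deterministic $f\in C_1$.

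For any $\pi\in C_1$, expanding the square in $V(\pi)$ and applying Lemma 2.1 gives

$$\Phi(\beta,\pi)-\lambda V(\pi)=J(x(\pi))\le J(x^0)=\Phi(\beta,f)-\lambda V(f). \tag{2.5}$$

Hence both maxima equal $J(x^0)$, and $\pi$ is optimal for (2.3) exactly when $x(\pi)$ is optimal for (2.4). This proves (i) and (ii). If $\lambda>0$, a policy that improves one objective without worsening the other has a strictly larger value in (2.3), which proves (iii). ■

**COROLLARY 2.1.** *For every $\lambda\ge0$, problem (2.3) has a deterministic optimal policy. If $\lambda>0$, this policy is Pareto optimal in $C_1$.*

PROOF. Take $f$ in (2.5) and apply (iii). ■

REMARK 2.1. The choice of companion matters. Take two states and $\beta=(1,0)$. In state 1 let actions $a$ and $b$ both lead to state 2, and in state 2 let the single action $c$ lead back. The pair $(x,y)$ with nonzero entries $x_{1a}=x_{2c}=y_{1b}=\tfrac12$ is a vertex of the set of nonnegative solutions of (2.2), and $x$ is extreme in $X$. Yet the pair uses both actions in state 1. Applied to $y+x$, Step 1 removes $b$.

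In general, minimality of $U$ is used only to obtain the conclusion of Step 1. Given an extreme $x$ and any companion, at most $|\mathcal A|$ of the reductions in that step produce a set $U$ from which $f$ can be read off.

REMARK 2.2. A policy as in (ii) always exists, since the lemmas also show that every $x\in X$ is $x(\pi)$ for some Markov policy $\pi\in C_1$. A compact convex set in a Euclidean space is the convex hull of its extreme points [9, Corollary 18.5.1], so $x$ is a finite convex combination $\sum_k w_kx(f_k)$ with deterministic $f_k\in C_1$. The vectors $q_t=\sum_kw_kq_t(f_k)$ satisfy (2.1). Following Derman and Strauch [3], let $\pi$ choose $a$ in state $i$ at time $t$ with probability $(q_t)_{ia}/(Bq_t)_i$, arbitrarily if the denominator vanishes. By induction on $t$, its state-action distributions are the $q_t$, and so $x(\pi)=x$.

## 3. The discount normalized variance-penalized MDP.

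Fix $\alpha\in(0,1)$. For any policy $\pi$ put $x^\alpha(\pi)=\sum_{t\ge1}\alpha^{t-1}q_t$. The discounted reward and the discount normalized variance of [4] are

$$\Phi^\alpha(\beta,\pi)=\sum_{i,a}r_{ia}x^\alpha_{ia}(\pi),\qquad V^\alpha(\pi)=\sum_{i,a}\big[r_{ia}-(1-\alpha)\Phi^\alpha(\beta,\pi)\big]^2x^\alpha_{ia}(\pi).$$

Let $X_\alpha=\{x\ge0:(B-\alpha P)x=\beta\}$, and let $J_\alpha$ be $J$ with its last term multiplied by $1-\alpha$. For $x\in X_\alpha$, let $\pi(x)$ be a stationary policy that chooses $a$ in state $i$ with probability $x_{ia}/(Bx)_i$ whenever $(Bx)_i>0$.

**THEOREM 3.1** (Filar, Kallenberg and Lee [4]). *Let $\lambda\ge0$. The maximum of $\Phi^\alpha-\lambda V^\alpha$ over all policies equals that of $J_\alpha$ over $X_\alpha$, and a deterministic policy attains it. A policy $\pi$ is optimal if and only if $x^\alpha(\pi)$ maximizes $J_\alpha$, and $\pi(x^*)$ is optimal for every maximizer $x^*$. If $\lambda>0$, optimal policies are Pareto optimal for $\Phi^\alpha$ and $-V^\alpha$.*

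PROOF. By (2.1), $x^\alpha(\pi)\in X_\alpha$. The entries of any point of $X_\alpha$ sum to $1/(1-\alpha)$. So $X_\alpha$ is compact, and expanding the square gives $\Phi^\alpha(\beta,\pi)-\lambda V^\alpha(\pi)=J_\alpha(x^\alpha(\pi))$.

Let $x\in X_\alpha$, and let $Q$ be the transposed transition matrix of $\pi(x)$. Then $Px=QBx$, so $Bx=(I-\alpha Q)^{-1}\beta=Bx^\alpha(\pi(x))$. Both $x$ and $x^\alpha(\pi(x))$ divide the mass of each state according to $\pi(x)$, so they are equal.

Suppose now that $x$ is extreme, with support $U$ and set of states $S$. For $j\notin S$ we have $-\alpha(Px)_j=\beta_j$, so as before $B-\alpha P$ maps $\mathbb R^U$ into $\mathbb R^S$. It is one-to-one there, since a nonzero kernel vector $d$ would give $x\pm\varepsilon d\in X_\alpha$ for small $\varepsilon$. Hence $|U|\le|S|$, and $\pi(x)$ can be chosen deterministic. Since $J_\alpha$ is convex, the proof of Theorem 2.1 now yields all the assertions. ■
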